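\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\Fh}{\widehat F}
\newcommand{\eps}{\varepsilon}
\newcommand{\BM}{\mathbb B}
\newcommand{\Lop}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Limit laws and standard errors under partly interval censoring with few exact event times -- a primal-dual approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many follow-up studies almost all event times are interval-censored and only a few are recorded exactly. We consider a single sample, possibly with a cured fraction, in which $n$ individuals are examined at random visits separated by a minimum gap and $m=o(n)$ are monitored continuously. Under regularity conditions on the event and visit densities, we find the pointwise limit law of the nonparametric maximum likelihood estimator for every growth rate of $m$. The estimator is asymptotically normal if and only if $m/n^{1/3}\to\infty$. In that case the standard error obtained by removing the active non-negativity constraints and inverting the observed information is valid. When $m$ is of order $n^{1/3}$, the limit belongs to a new one-parameter family, driven by a Brownian motion and a Poisson process, which connects Chernoff's distribution to the normal. This family gives one confidence interval that is asymptotically exact for all $m=o(n)$.
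\end{abstract}

\section{Introduction}\label{sec:intro}

A tumour recurrence is usually found at a clinic visit, so its time is known only to lie between two visits. Occasionally the time is known exactly, and for many patients no recurrence is ever seen. Such data are called partly interval-censored (Huang, 1999; Kim, 2003). The thin melanoma study of Li and Ma (2024) is an example: about 93\% of the patients were right-censored, and the recurrences were usually interval-censored.

Li and Ma (2024) fit a mixture cure additive hazards model to such data by maximizing a penalized likelihood under non-negativity constraints, using a primal-dual interior-point algorithm. Following Ma et al.\ (2021), they compute standard errors by inverting the information on the directions left free by the active constraints, and they report normal confidence intervals for survival probabilities. Standard errors of this kind go back to Peto (1973) and Turnbull (1976); see also Gentleman and Geyer (1994). The normality theorem of Li and Ma holds the number of baseline parameters fixed, so it does not tell us whether such intervals can be trusted when the baseline is truly unspecified.

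For the nonparametric maximum likelihood estimator (NPMLE), two extreme cases are understood. If a positive proportion of the times is exact, the NPMLE converges at rate $n^{-1/2}$ to a Gaussian process (Huang, 1999). If none is exact, it converges at rate $n^{-1/3}$ to Chernoff's distribution, both with one visit per individual (Groeneboom and Wellner, 1992) and with two separated visits (Groeneboom, 1996). Neither result applies when exact times are present but scarce, and we know of no published limit law for that case.

This paper gives the limit law over the whole range between these extremes. We treat one sample, without covariates or a penalty, and allow a random number of separated visits. With $n$ interval-censored and $m=o(n)$ continuously monitored individuals, and under conditions A1--A4 below, we prove the following.
\begin{enumerate}
\item The NPMLE at a point is asymptotically normal exactly when $m/n^{1/3}\to\infty$. Otherwise its limits form a one-parameter family of non-normal laws that starts at Chernoff's distribution.
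\item Whenever the NPMLE is asymptotically normal, the active-set standard error is valid, although the information matrix has more free parameters than any fixed bound, roughly one or more for each exact time.
\item One confidence interval has the correct limiting coverage in all regimes.
\end{enumerate}

The proofs start from a feature of the algorithm of Li and Ma. An interior-point method replaces the slackness condition ``multiplier times slack equals zero'' by a perturbed one. Exact event times make the same perturbation in the likelihood equations themselves. We pass to the limit in these equations, following the estimator and its Lagrange multiplier together.

The closest earlier phenomenon is due to Tang, Banerjee and Kosorok (2012). They found a different family between the normal and Chernoff laws for current status data on a grid, and we borrow their idea of using the intermediate family for inference. Kieffer and Rohde (2025) describe another transition, in monotone binary regression. The plan of proving tightness and then uniqueness for a limiting system follows Groeneboom, Maathuis and Wellner (2008).

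Section~\ref{sec:model} introduces the model and Section~\ref{sec:kkt} the optimality conditions. Section~\ref{sec:asym} states the theorems, Section~\ref{sec:res} works out an example, and Section~\ref{sec:conc} concludes. The proofs are in the Supplementary Materials at the end of the paper.

\section{Model and likelihood function}\label{sec:model}

Let $T\in(0,\infty]$ be the event time, with $T=\infty$ for a cured individual, and let $F_0$ be its distribution. Without covariates, the mixture cure model $1-F_0(t)=1-\pi+\pi S_0(t)$ with unspecified $S_0$ leaves $F_0$ unrestricted. We use the same letter for a measure and its distribution function. The target is $F_0(t_0)$, where $0<a<t_0<b<\infty$ are fixed.

There are $n+m$ independent individuals, all with event distribution $F_0$. Each of the first $n$ has visit times $a<V_1<\dots<V_K<b$, where $K\ge1$ may be random, as in the mixed case model of Schick and Yu (2000). The visit schedules are identically distributed and independent of the event times. For individual $i$ we observe the interval $I_i=(L_i,R_i]$ that contains the event time, among
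\[
(0,V_1],\ (V_1,V_2],\ \dots,\ (V_K,\infty].
\]
The other $m$ individuals are monitored continuously until time $b$. Each gives either an exact time $T_j\le b$ or the interval $(b,\infty]$. Let $N$ be the counting measure of the exact times. Throughout, $m=m_n=o(n)$, and $m=0$ is allowed.

The log-likelihood is
\begin{equation}\label{eq:lik}
\ell(F)=\sum_i\log F(I_i)+\sum_j\log F\{T_j\},
\end{equation}
where the first sum runs over the censored individuals of both groups. It depends on the masses of finitely many cells, so it has a maximizer with finite support. The NPMLE $\Fh$ is any measurable choice of such a maximizer.

We make the following assumptions.
\begin{itemize}
\item[A1.] $F_0$ is continuous on $[0,b]$, $F_0(a)>0$ and $F_0(b)<1$. On $[a,b]$ it has a continuous, strictly positive density $f$.
\item[A2.] Consecutive visits are at least $\delta_0$ apart, for some $\delta_0>0$.
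\item[A3.] The first and last visits have bounded densities $g_1$ and $g_2$, and $g_1+g_2$ is bounded away from zero on $(a,b)$. The measure $\sum_jP\{j<K,\ (V_j,V_{j+1})\in\cdot\}$ has a bounded density $g(s,t)$.
\end{itemize}
For $a\le s<t\le b$ let $k(s,t)=k(t,s)=g(s,t)/\{F_0(t)-F_0(s)\}$, and define
\begin{equation}\label{eq:w}
w_0(t)=\frac{g_1(t)}{F_0(t)}+\frac{g_2(t)}{1-F_0(t)},\qquad
w(t)=w_0(t)+\int_a^bk(t,s)\,ds .
\end{equation}
\begin{itemize}
\item[A4.] The function $w_0$ and the map $t\mapsto k(t,\cdot)\in L^2[a,b]$ are continuous at $t_0$.
\end{itemize}
We abbreviate $f(t_0)$ and $w(t_0)$ to $f$ and $w$, and put
\begin{equation}\label{eq:rnu}
r_n=\Big(\frac{f}{nw}\Big)^{1/3},\qquad \nu_n=m\,r_n .
\end{equation}
Here $r_n$ is the size of the error when there are no exact times, and $\nu_n$ is the expected number of exact times in an interval of probability $r_n$.

\section{Constrained optimal solution}\label{sec:kkt}

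\subsection{Optimality conditions}

Define the multiplier
\[
\lambda(t)=n+m-\sum_i\frac{\one\{t\in I_i\}}{\Fh(I_i)} .
\]
Differentiating $\ell$ at $\Fh$ towards a point mass at $t$ gives $\lambda(t)\ge N\{t\}/\Fh\{t\}$, where $0/0=0$. The two sides have the same integral with respect to $\Fh$, namely the number of exact times. They are therefore equal $\Fh$-almost everywhere, and
\begin{equation}\label{eq:kkt}
\lambda\ge0,\qquad \lambda\,d\Fh=dN .
\end{equation}
When $N=0$ this is ordinary complementary slackness. Each exact time perturbs it as a logarithmic barrier would.

The observed information is the quadratic form
\[
Q(\xi)=\sum_i\frac{\xi(I_i)^2}{\Fh(I_i)^2}+\sum_j\frac{\xi\{T_j\}^2}{\Fh\{T_j\}^2}.
\]
The directions left free by the active constraints are the signed measures $\xi$ of total mass zero carried by the support of $\Fh$. We call them \emph{free}. The active-set variance estimate $\widehat V$ is defined by
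\begin{equation}\label{eq:V}
1/\widehat V=\inf\{Q(\xi):\ \xi\text{ free},\ \xi(t_0)=1\}.
\end{equation}
In matrix notation this is $\mathbf c^\top\mathbf U(\mathbf U^\top\mathbf G\mathbf U)^{-1}\mathbf U^\top\mathbf c$ whenever the inverse exists. Here $\mathbf G$ is the negative Hessian with respect to the masses, the columns of $\mathbf U$ are a basis of the free directions, and $\mathbf c$ sums the masses up to $t_0$. Thus \eqref{eq:V} is the unpenalized version of the covariance formula used by Li and Ma (2024).

\subsection{The limiting system}

Let $\BM$ be a standard two-sided Brownian motion, and let $\Pi$ be an independent Poisson process on $\mathbb R$ with rate $\nu\in[0,\infty)$. We look for a random nondecreasing right-continuous function $H$ and a random continuous function $\Lambda$ on $\mathbb R$ such that
\begin{equation}\label{eq:sys}
\Lambda(s)=\Lambda(0)+\BM(s)-\int_0^s\{H(u)-u\}\,du,\qquad
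\Lambda\ge0,\qquad \Lambda\,dH=d\Pi .
\end{equation}
A solution is called \emph{tight} if the family of random variables $\{\Lambda(s):s\in\mathbb R\}$ is tight. It need not be adapted to any filtration.

\section{Asymptotic properties of the NPMLE}\label{sec:asym}

The first theorem describes the limit laws.

\begin{theorem}\label{thm:sys}
For each $\nu\in[0,\infty)$, system \eqref{eq:sys} has a tight solution, and any two tight solutions driven by the same $(\BM,\Pi)$ coincide almost surely. Let $Z_\nu=H(0)$. Then:
\begin{enumerate}
\item $Z_\nu$ has a continuous symmetric distribution, and $P(|Z_\nu|\ge x)\le6e^{-x^3/128}$ for $x\ge(28\nu)^{1/2}$. In particular, $Z_\nu$ is not normal.
\item $2^{-2/3}Z_0$ has Chernoff's distribution, the law of $\operatorname{argmin}_s\{\BM(s)+s^2\}$.
\item The law of $Z_\nu$ is weakly continuous in $\nu$, and $(4\nu)^{1/4}Z_\nu\to N(0,1)$ in distribution as $\nu\to\infty$.
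\end{enumerate}
\end{theorem}
\noindent Proof: Section S3 of the Supplementary Materials.

Our main result is that these laws and the normal law are all the possible limits.

\begin{theorem}\label{thm:main}
Suppose that A1--A4 hold and $m=o(n)$.
\begin{enumerate}
\item If $\nu_n\to\nu\in[0,\infty)$, then $\{\Fh(t_0)-F_0(t_0)\}/r_n\to Z_\nu$ in distribution.
\item If $\nu_n\to\infty$, then
\[
(nm)^{1/4}\{\Fh(t_0)-F_0(t_0)\}\to N\Big(0,\tfrac12\sqrt{f/w}\Big)\quad\text{in distribution.}
\]
\end{enumerate}
Consequently, $\Fh(t_0)$ has a nondegenerate normal limit under some deterministic centring and scaling if and only if $m/n^{1/3}\to\infty$.
\end{theorem}
\noindent Proof: Section S3 of the Supplementary Materials.

The normal variance involves the unknown density $f$. The next theorem shows that \eqref{eq:V} estimates it correctly without any smoothing.

\begin{theorem}\label{thm:se}
Suppose that A1--A4 hold, $m=o(n)$ and $m/n^{1/3}\to\infty$. Then $(nm)^{1/2}\widehat V\to\frac12\sqrt{f/w}$ in probability, and
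\[
\{\Fh(t_0)-F_0(t_0)\}/\widehat V^{1/2}\to N(0,1)\quad\text{in distribution.}
\]
\end{theorem}
\noindent Proof: Section S4 of the Supplementary Materials.

For a given data set it may be unclear which regime applies. To avoid that choice, let $d_n=n^{-1/5}$ and
\[
\widehat f=\frac{\Fh(t_0+d_n)-\Fh(t_0-d_n)}{2d_n},\qquad
\widehat w=\frac1{2nd_n}\sum_{i\le n}\frac{\one\{L_i\text{ or }R_i\text{ is within }d_n\text{ of }t_0\}}{\Fh(I_i)^2}.
\]
Put $\widehat r=\{\widehat f/(n\widehat w)\}^{1/3}$, with $\widehat r=1$ if $\widehat w=0$. Let $q_\alpha(\nu)$ be the $1-\alpha$ quantile of $|Z_\nu|$.

\begin{theorem}\label{thm:ci}
Suppose that A1--A4 hold and $0<\alpha<1$. For every sequence $m=o(n)$,
\[
P\big\{|\Fh(t_0)-F_0(t_0)|\le\widehat r\,q_\alpha(m\widehat r)\big\}\to1-\alpha .
\]
\end{theorem}
\noindent Proof: Section S4 of the Supplementary Materials.

\section{Results for an example}\label{sec:res}

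When $n^{1/3}\ll m\ll n$, the error $(nm)^{-1/4}$ is of smaller order than both $n^{-1/3}$ and $m^{-1/2}$, the errors of the NPMLE in the two groups taken separately.

To see the size of the constants, suppose that 40\% of individuals are cured and $F_0(t)=0.6t$ on $[0,1]$. Let each of $n=2000$ individuals have one visit, uniform on $(0.1,0.9)$. At $t_0=0.5$ we have $w=1.25/0.21$ and $r_n\approx0.037$, so $\nu_n=1$ corresponds to $m\approx27$.

Chernoff's distribution has standard deviation about $0.51$ (Groeneboom and Wellner, 2001). For $m=0$ the limit law therefore gives a standard deviation of about $0.030$. For $m=100$ the normal formula gives about $0.019$, while those 100 individuals alone would give $0.046$. The first two figures are values of the limit formulas; we have not studied their finite-sample accuracy.

\section{Conclusion}\label{sec:conc}

Under A1--A4, normal inference from the NPMLE does not require a positive proportion of exact times. With $m=o(n)$, the estimator is asymptotically normal exactly when $m$ is of larger order than $n^{1/3}$, and the active-set standard error is valid throughout that range. The family $Z_\nu$ describes the remaining cases and provides an interval for all of them.

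We have not treated covariates, roughness penalties, arbitrarily close visits, or dropout in the continuously monitored group. We also make no claim about the coverage of the active-set interval when $\nu_n$ stays bounded.

\section*{Supplementary Materials}

Positive constants $c,C$ do not depend on $n$ or $m$ and may change from line to line. Write $e=\Fh-F_0$, and let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[a,b]$. Define
\[
h=\max\{n^{-1/3},(m/n)^{1/2}\},\qquad \eps=(nh)^{-1/2},\qquad \kappa=m\eps,\qquad \sigma=h/\eps .
\]
Then $h\to0$, and
\[
\sigma=\max(1,\kappa),\qquad nh^3=\sigma^2,\qquad mh=\kappa\sigma,\qquad n\eps^2=1/h .
\]
By A1 and A2, $F_0(I)\ge c$ for every interval $I$ that can be observed.

Let $W$ be the restriction to $(a,b)$ of the signed measure $\sum_{i\le n}(\delta_{R_i}-\delta_{L_i})/F_0(I_i)$. It has mean zero, because each visit is the right end of one candidate interval and the left end of another.

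Call an observation $i\le n$ \emph{anchored} if $L_i=0$ or $R_i=\infty$. It has one endpoint $v$ in $(a,b)$, and $|e(I_i)|=|e(v)|$. Anchored endpoints have intensity $n\{g_1F_0+g_2(1-F_0)\}$, which lies between $cn$ and $Cn$.

\subsection*{S1\quad A preliminary global bound}

\begin{lemma}\label{lem:L2}
Under A1--A3, $\|e\|_2=O_p(\eps)$.
\end{lemma}

\begin{proof}
Divide $(a,b]$ into $\lceil1/h\rceil$ equal blocks $B=(l,r]$. The \emph{cells} are these blocks together with $(0,a]$ and $(b,\infty]$. Let $N_B$ be the number of continuously monitored individuals with event time in cell $B$.

Put $P^0_B=F_0(\cdot\mid B)$. Let $P_B$ be uniform on the exact times in $B$, with $P_B=P_B^0$ if there are none. Put $\widehat P_B=\Fh(\cdot\mid B)$, with $\widehat P_B=P_B$ if $\Fh(B)=0$. We compare $\Fh$ with
\[
\widetilde F=\sum_{\text{cells}}F_0(B)P_B .
\]
For a block, $N_B$ is binomial, with mean at least $c\sigma^2$ when $\sigma>1$. Hence, for a small enough $c$,
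\begin{equation}\label{eq:bin}
E\frac{\sigma^2}{1+N_B}\le C,\qquad \sigma^2P(N_B<c\sigma^2)\le C,\qquad
\sigma^2E\sup_t|P_B(t)-P^0_B(t)|^2\le C .
\end{equation}
The third bound follows from the first and the Dvoretzky--Kiefer--Wolfowitz inequality. All three are trivial when $\sigma=1$.

\emph{Step 1: the likelihood inequality.} Let $\mathrm{KL}$ denote Kullback--Leibler divergence, and define the non-negative quantities
\[
S=\sum_{i\le n}e(I_i)^2,\qquad D=\sum_{\text{blocks}}N_B\,\mathrm{KL}(P_B\|\widehat P_B),\qquad
D_0=\sum_{\text{cells}}N_B\log\frac{N_B}{m\Fh(B)} .
\]
The continuously monitored group contributes at most
\[
\sum_{\text{cells}}N_B\log\frac{N_B}{mF_0(B)}-D_0-D
\]
to $\ell(\Fh)-\ell(\widetilde F)$. The sum is bounded by Pearson's statistic, so it is $O_p(1/h)$.

Let $\ell_1$ be the log-likelihood of the first $n$ individuals. Since $\log(1+x)\le x-cx^2$ on $(-1,C]$,
\[
\ell_1(\Fh)-\ell_1(F_0)\le\int e\,dW-cS .
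\]
The function $\widetilde F$ is independent of these individuals. On $[a,b]$ it satisfies $|\widetilde F-F_0|\le Ch$, and $E\{\widetilde F(t)-F_0(t)\}^2\le C\eps^2$ by \eqref{eq:bin}. Apply $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The linear term is centred with variance at most $Cn\eps^2$, and the quadratic term has mean at most $Cn\eps^2$. Thus $\ell_1(\widetilde F)-\ell_1(F_0)\ge-O_p(1/h)$. As $\ell(\Fh)\ge\ell(\widetilde F)$, we obtain
\begin{equation}\label{eq:basic}
cS+D+D_0\le\int e\,dW+O_p(1/h).
\end{equation}
Put $\Gamma=S+D+D_0+1/h$.

\emph{Step 2: variation within blocks.} Let $\tau_B$ be the total variation distance between $\widehat P_B$ and $P_B$, and let $\rho_B=F_0(B)\sup_t|\widehat P_B(t)-P_B^0(t)|$. Use Pinsker's inequality when $N_B\ge c\sigma^2$, and $\tau_B\le1$ otherwise. With \eqref{eq:bin} this gives
\begin{equation}\label{eq:rho}
\sigma^2\sum_{\text{blocks}}\tau_B^2+nh\sum_{\text{blocks}}\rho_B^2=O_p(1)\,\Gamma .
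\end{equation}
For $t\in B=(l,r]$ we have two representations:
\begin{align}
e(t)&=e(l)+e(B)\widehat P_B(t)+F_0(B)\{\widehat P_B(t)-P_B^0(t)\}\label{eq:rep1}\\
&=e(l)+e(B)P^0_B(t)+\Fh(B)\{\widehat P_B(t)-P_B^0(t)\}.\label{eq:rep2}
\end{align}
If $e(B)\ge0$, then by \eqref{eq:rep1} $e$ is within $\rho_B$ of a function with values between $e(l)$ and $e(r)\ge e(l)$. If $e(B)<0$, then $\Fh(B)\le F_0(B)$, so by \eqref{eq:rep2} $e$ is within $\rho_B$ of the interpolant that is linear in $P_B^0(t)$. In both cases
\[
|e|\ge\tfrac12\max\{e(l)_+,e(r)_-\}-\rho_B
\]
throughout the first or the last quarter of $B$, with quarters measured by $P^0_B$.

With probability tending to one, every such quarter contains at least $cnh$ anchored endpoints. Each block boundary $v$ other than $a$ and $b$ is both a left end and a right end. Therefore
\begin{equation}\label{eq:nodes}
nh\sum_{v\ne a,b}e(v)^2=O_p(1)\,\Gamma .
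\end{equation}
For the two remaining boundaries,
\begin{equation}\label{eq:ends}
(nh)^{1/2}\{|e(a)|+|e(b)|\}=O_p(1)\,(\Gamma/h)^{1/2}.
\end{equation}
If $m\le n^{1/3}$, this holds because $(nh)^{1/2}=1/h$. Otherwise $nh/m=1/h$, and Pinsker's inequality gives $|e(a)|+|e(b)|\le m^{-1/2}\{CD_0^{1/2}+O_p(1)\}$.

\emph{Step 3: the random term.} Let $W_B^*=\sup_{u\in B}|W[u,r]|$. The maximal inequality for VC classes gives $E(W_B^*)^2\le Cnh$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). We have $\int_Be\,dW=e(l)W(B)+\int_BW[u,r]\,de(u)$, so \eqref{eq:rep1} yields
\[
\Big|\int_Be\,dW\Big|\le2W_B^*\{|e(l)|+|e(r)|+F_0(B)\tau_B\}
+F_0(B)\Big|\int_BW[u,r]\,d(P_B-P_B^0)(u)\Big| .
\]
Given $W$ and $N_B$, the exact times in $B$ are a sample from $P_B^0$. By \eqref{eq:bin}, the last term thus has a bounded second moment. Sum over the blocks, and use the Cauchy--Schwarz inequality with \eqref{eq:rho} and \eqref{eq:nodes}, together with \eqref{eq:ends}. This gives $|\int e\,dW|=O_p(1)(\Gamma/h)^{1/2}$. Now \eqref{eq:basic} implies $\Gamma=O_p(1/h)$.

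\emph{Step 4: the integral.} On a block, $|e|\le|e(l)|+|e(r)|+\rho_B$. By \eqref{eq:rho} and \eqref{eq:nodes}, all blocks except the first and last together contribute $O_p(\Gamma/n)=O_p(\eps^2)$ to $\|e\|_2^2$.

On either of these two blocks put $\bar e(t)=e(l)+e(B)\widehat P_B(t)$. This function is monotone and bounded by one. Each set $\{\bar e^2>x\}$ therefore consists of at most two intervals, each adjacent to an end of $B$. Uniformly over such intervals $J$, the number of anchored endpoints in $J$ is at least $cn|J|-O_p(1)$. This follows from a binomial tail bound summed over the lengths $j/n$, $j\ge1$. Integrating over $x\in(0,1)$ gives
\[
cn\int_B\bar e^2\le\sum_{\text{anchored }v\in B}\bar e(v)^2+O_p(1)
\le2S+O_p(nh)\rho_B^2+O_p(1)=O_p(1/h).
\]
Since $|e-\bar e|\le\rho_B$, these blocks also contribute $O_p(\eps^2)$.
\end{proof}

\subsection*{S2\quad Local behaviour of the estimator and the multiplier}

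Fix $[a',b']\subset(a,b)$. By Lemma~\ref{lem:L2} and monotonicity, $e\to0$ in probability uniformly on compact subsets of $(a,b)$. Let $\mathcal F$ be the class of distributions giving mass at least $c$ to every observable interval with an endpoint in $[a',b']$. For small $c$, it follows from A1 and A2 that $P(\Fh\in\mathcal F)\to1$. We work on this event.

For $s<t$ in $[a',b']$,
\[
\lambda(t)-\lambda(s)=\sum_{i\le n}\psi_{s,t,\Fh}(I_i),\qquad
\psi_{s,t,F}(I)=\frac{\one\{s\le R<t\}-\one\{s\le L<t\}}{F(I)} .
\]
Define the operator
\[
(\Lop\varphi)(t)=w(t)\varphi(t)-\int_a^bk(t,u)\varphi(u)\,du ,
\]
which is the mixed case version of the information operator of Geskus and Groeneboom (1996). Let $\Lop_F$ be the same operator with $F$ replacing $F_0$ in all denominators.

To compute the mean of $\psi_{s,t,F}$, condition on the visits and use $F_0(I)/F(I)=1-(F-F_0)(I)/F(I)$. The constant terms cancel, leaving $E\psi_{s,t,F}(I_1)=-\int_s^t\Lop_F(F-F_0)$. Hence
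\begin{equation}\label{eq:lam}
\lambda(t)-\lambda(s)=X(s,t,\Fh)-n\int_s^t\Lop_{\Fh}e ,
\end{equation}
where $X(s,t,F)$ is the centred sum of the $\psi_{s,t,F}(I_i)$. In particular $X(s,t,F_0)=W[s,t)$. On $[a',b']$ we also have
\begin{equation}\label{eq:quad}
|\Lop_{\Fh}e(t)-\Lop e(t)|\le C\{e(t)^2+\|e\|_2^2\}.
\end{equation}

Let $J\subset[a',b']$ be an interval with $|J|\ge h$. For $0<x\le1$, let $\mathcal F_x$ consist of those $F\in\mathcal F$ with $\sup_J|F-F_0|+\|F-F_0\|_2\le x$. Then
\begin{align}
E\sup_{s,t\in J,\ F\in\mathcal F}|X(s,t,F)|&\le C(n|J|)^{1/2},\label{eq:max1}\\
E\sup_{s,t\in J,\ F\in\mathcal F_x}|X(s,t,F)-W[s,t)|&\le C(n|J|x)^{1/2}+C/x.\label{eq:max2}
\end{align}
To see this, note that $\psi_{s,t,F}$ vanishes unless an endpoint lies in $J$, an event of probability at most $C|J|$. On that event it is a bounded Lipschitz function of finitely many monotone functions of $L$ or $R$. Under any probability measure, the monotone functions with values in $[0,1]$ have $L^2$ bracketing entropy at most $C/u$ at scale $u$. Our class thus has bracketing entropy at most $C/u$ at scale $u|J|^{1/2}$. By A3, the differences in \eqref{eq:max2} have $L^2$ norm at most $Cx|J|^{1/2}$. Both bounds now follow from the bracketing maximal inequality. For the entropy bound and this inequality, see van der Vaart and Wellner (1996, Theorem 2.7.5 and Lemma 3.4.2).

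The next lemma is the key step. If the multiplier is far from $m$ at one point, the optimality conditions force the error to grow in one direction of time, which Lemma~\ref{lem:L2} forbids.

\begin{lemma}\label{lem:local}
Assume A1--A3. If $t_n\to t\in(a,b)$ and $M<\infty$, then
\[
\sup_{|u-t_n|\le Mh}|e(u)|=O_p(\eps),\qquad \sup_{|u-t_n|\le Mh}|\lambda(u)-m|=O_p(1/\eps).
\]
\end{lemma}

\begin{proof}
Put
\begin{equation}\label{eq:zy}
z(s)=e(t_n+hs)/\eps,\qquad y(s)=\eps\{\lambda(t_n+hs)-m\}\ge-\kappa .
\end{equation}
Let $J_s$ be the interval between $t_n$ and $t_n+hs$, closed on the right. We consider $|s|\le\delta/h$ for a small fixed $\delta>0$.

Apply \eqref{eq:max1}, and the corresponding inequality for $N-mF_0$, on intervals of length $2^jh$, and sum over $j$. Bound the integral part of $\Lop_{\Fh}e$ by $C\|e\|_2=O_p(\eps)$. We obtain $A=O_p(1)$, $A\ge1$, such that for all such $s$,
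\begin{equation}\label{eq:A}
\Big|y(s)-y(0)+\int_0^s\widetilde wz\Big|\le A(1+|s|),\qquad
|N(J_s)-mF_0(J_s)|\le\sigma A(1+|s|).
\end{equation}
Here $\widetilde w$ is the rescaled multiplication part of $\Lop_{\Fh}$, so $c\le\widetilde w\le C$. Also $c_1\sigma|s|\le F_0(J_s)/\eps\le C\sigma|s|$ for a constant $c_1\in(0,1]$.

By \eqref{eq:kkt}, $\int_{J_s}\lambda\,d\Fh=N(J_s)$. For $s>0$ and $x>-\kappa$ it follows that
\begin{align}
y\ge x\text{ on }(0,s]&\ \Longrightarrow\ z(s)-z(0)\le\frac{\sigma A(1+s)-xF_0(J_s)/\eps}{\kappa+x},\label{eq:up}\\
y\le x\text{ on }(0,s]&\ \Longrightarrow\ z(s)-z(0)\ge-\frac{\sigma A(1+s)+xF_0(J_s)/\eps}{\kappa+x}.\label{eq:down}
\end{align}
Relations \eqref{eq:A}--\eqref{eq:down} also hold for the reversed pair $(-z(-s),y(-s))$, with $[0,s)$ in place of $(0,s]$. From now on let $x=2A/c_1$.

\emph{Upper bound on $y(0)$.} After reversal if necessary, we may assume $z(0)\le0$. As long as $y\ge x$, \eqref{eq:up} gives
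\[
z(s)\le q(1-s),\qquad q=\frac{\sigma A}{\kappa+x}\in[c,A].
\]
Inserting this in \eqref{eq:A} gives
\[
y(s)\ge y(0)-CA+c(s-1)_+^2-A(1+s)\ge y(0)-C_2A^2 .
\]
Suppose that $y(0)>x+C_2A^2$. The integral in \eqref{eq:A} is continuous in $s$, so $y$ can never fall below $x$. Then $z(s)\le-c(s-1)$ for $1\le s\le\delta/h$, and $\int z^2\ge ch^{-3}$. But Lemma~\ref{lem:L2} gives $\int z^2=O_p(1/h)$. Thus $y(0)\le CA^2$ on the event $\{\int z^2<ch^{-3}\}$, whose probability tends to one.

\emph{Lower bound on $y(0)$.} If $\kappa\le2x$, then $y(0)\ge-2x$. Otherwise $\sigma=\kappa$, and we may assume $z(0)\ge0$. As long as $y\le-x$, \eqref{eq:down} at level $-x$ gives $z(s)\ge q(s-1)$ with $q\in[A,2A]$. The preceding argument, with signs changed, shows that $y(0)\ge-CA^2$.

The same deterministic argument can be started at any $s_0$ with $|s_0|\le M+1$, after replacing $A$ by $2(M+2)A$ and halving $\delta$. Hence $Y=1+\sup_{|s|\le M+1}|y(s)|=O_p(1)$.

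\emph{Bound on $z$.} By \eqref{eq:down} at level $Y$, we have $z(s)\ge z(0)-C(A+Y)$ on $[0,1]$. By \eqref{eq:A}, $\int_0^1\widetilde wz\le2(A+Y)$. Hence $z(0)\le C(A+Y)$. Reversal gives the lower bound, and the argument again applies at every $|s_0|\le M$.
\end{proof}

From now on $z$ and $y$ are given by \eqref{eq:zy} with $t_n=t_0$. Since Lemma~\ref{lem:local} holds for every sequence $t_n\to t_0$, a diagonal argument gives
\begin{equation}\label{eq:unif}
\lim_{x\to\infty}\ \sup_{s\in\mathbb R}\ \limsup_{n\to\infty}
P\Big\{\sup_{|u-s|\le1}\big(|z(u)|+|y(u)|\big)>x\Big\}=0 .
\end{equation}
We next show that errors at distant visits do not affect the local equation.

\begin{lemma}\label{lem:lin}
Assume A1--A4. For each $M$, uniformly in $s<t$ within $Mh$ of $t_0$,
\[
\lambda(t)-\lambda(s)=W[s,t)-nw\int_s^te+o_p(1/\eps).
\]
\end{lemma}

\begin{proof}
We first prove that
\begin{equation}\label{eq:weak}
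\langle e,\varphi\rangle=o_p(\eps)\quad\text{for each fixed }\varphi\in L^2[a,b].
\end{equation}
We have $n^{1/2}=o(n\eps)$. Thus \eqref{eq:lam}, \eqref{eq:quad}, \eqref{eq:max1} and Lemma~\ref{lem:L2} give, uniformly on $[a',b']$,
\begin{equation}\label{eq:coarse}
\lambda(t)-\lambda(s)=-n\int_s^t\Lop e+o_p(n\eps).
\end{equation}
The integral is at most $C|t-s|^{1/2}\|e\|_2$ in absolute value, so $(\lambda-m)/(n\eps)$ is asymptotically equicontinuous on $[a',b']$. By Lemma~\ref{lem:local} it is $O_p(h)$ at each fixed point. It therefore tends to zero uniformly in probability.

Let $\varphi$ be continuously differentiable with support in $(a',b')$. The operator $\Lop$ is bounded and self-adjoint. Integrating \eqref{eq:coarse} against $\varphi'$ gives
\[
n\langle e,\Lop\varphi\rangle=\int(\lambda-m)\varphi'+o_p(n\eps)=o_p(n\eps).
\]
For every $\varphi\in L^2[a,b]$,
\[
\langle\Lop\varphi,\varphi\rangle=\int w_0\varphi^2+\tfrac12\iint k(t,u)\{\varphi(t)-\varphi(u)\}^2\,dt\,du\ge c\|\varphi\|_2^2,
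\]
so $\Lop$ is invertible. The images under $\Lop$ of smooth functions with compact support in $(a,b)$ are thus dense. As $a',b'$ are arbitrary and $\|e\|_2=O_p(\eps)$, this proves \eqref{eq:weak}.

By \eqref{eq:weak} and A4, $\int k(t,u)e(u)\,du=o_p(\eps)$ uniformly for $|t-t_0|\le Mh$. With \eqref{eq:quad} and Lemma~\ref{lem:local}, we get $\Lop_{\Fh}e(t)=we(t)+o_p(\eps)$ there. Finally, let $n\to\infty$ and then $x\to0$ in \eqref{eq:max2} to obtain $X(s,t,\Fh)=W[s,t)+o_p(1/\eps)$. Substitute both facts in \eqref{eq:lam} and use $nh\eps=1/\eps$.
\end{proof}

\subsection*{S3\quad Proofs of Theorems \ref{thm:sys} and \ref{thm:main}}

Measures of intervals are taken with a negative sign when the endpoints are in reverse order. For $0<t-s<\delta_0$, at most one endpoint of an observation lies in $[s,t)$, so $\operatorname{Var}W[s,t)=n\int_s^tw(u)\,du$. The summands are bounded and $nh\to\infty$. By the functional central limit theorem for triangular arrays,
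\begin{equation}\label{eq:B1}
\BM_{1n}(s)=\eps w^{-1/2}W[t_0,t_0+hs)
\end{equation}
converges weakly, uniformly on compact sets, to a standard Brownian motion.

\paragraph{Uniqueness.}
Let $(H_1,\Lambda_1)$ and $(H_2,\Lambda_2)$ be tight solutions with the same noise, and put $\Delta=\Lambda_1-\Lambda_2$. This function is locally Lipschitz, with right derivative $H_2-H_1$. On the open set $\{\Delta>0\}$,
\[
dH_1=(\Lambda_2/\Lambda_1)\,dH_2\le dH_2 .
\]
So $\Delta$ is convex on each component of that set, and hence $\Delta_+$ is convex on $\mathbb R$. By symmetry, so is $\Delta_-$.

A nonconstant convex function tends to infinity in at least one direction, which by tightness has probability zero. Hence $\Delta$ is constant, $H_1=H_2$ and $\Delta\,dH_1=0$. If $H_1$ were constant, \eqref{eq:sys} would give $\Lambda_1(s)\to\infty$. Therefore $\Delta=0$.

Two tight solutions on different probability spaces can be coupled to be conditionally independent given $(\BM,\Pi)$. It follows that the law of a tight solution is unique and that the solution is a function of the noise.

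The pair $(H(s_0+\cdot)-s_0,\Lambda(s_0+\cdot))$ is a tight solution for the shifted noise. So $H(s)-s$ is stationary. Since $H$ has countably many jumps, it is almost surely continuous at $0$. Reflecting time shows in the same way that $H(0)$ is symmetric.

\paragraph{Existence, and Theorem \ref{thm:main}(1).}
Let $\nu_n\to\nu<\infty$. Then $h/r_n$ and $\eps/r_n$ have finite positive limits. Put $t(s)=t_0+r_ns/f$ and
\[
H_n(s)=\frac{\Fh(t(s))-F_0(t_0)}{r_n},\qquad \Lambda_n(s)=r_n\lambda(t(s)),\qquad \BM_n(s)=r_nW[t_0,t(s)).
\]
Let $\Pi_n$ be the measure $N$ in the coordinate $s$. Since $nwr_n^3=f$ and $mr_n\to\nu$, the independent pair $(\BM_n,\Pi_n)$ converges weakly to $(\BM,\Pi)$. By Lemma~\ref{lem:lin} and \eqref{eq:kkt},
\[
\Lambda_n(s)=\Lambda_n(0)+\BM_n(s)-\int_0^s\{H_n(u)-u\}\,du+o_p(1),\qquad
\Lambda_n\ge0,\qquad \Lambda_n\,dH_n=d\Pi_n,
\]
with an error that is uniform on compact sets.

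By Lemma~\ref{lem:local}, $H_n$ and $\Lambda_n$ are bounded in probability on compact sets. Helly's theorem makes $H_n$ tight in $L^1_{\rm loc}$. The display makes $\Lambda_n$ asymptotically tight for local uniform convergence, with continuous limits. Under these modes of convergence $\Lambda_n\,dH_n\to\Lambda\,dH$ vaguely. Every joint subsequential limit therefore solves \eqref{eq:sys}, and it is a tight solution by \eqref{eq:unif}.

Taking $m=\lfloor\nu/r_n\rfloor$ in any model satisfying A1--A4 proves existence for every $\nu$. By uniqueness the whole sequence converges. The functions $H_n$ are monotone and $H$ is almost surely continuous at $0$, so $H_n(0)\to H(0)$ in distribution.

\paragraph{Theorem \ref{thm:main}(2).}
Now $\kappa=\sigma\to\infty$, $h=\kappa\eps$ and $\eps=(nm)^{-1/4}$. The process
\[
\BM_{2n}(s)=\frac{(N-mF_0)(t_0,t_0+hs]}{\kappa f^{1/2}}
\]
is independent of $\BM_{1n}$. It converges to a standard Brownian motion because $mh=\kappa^2\to\infty$. By Lemma~\ref{lem:lin},
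\begin{equation}\label{eq:y}
y(s)-y(0)=w^{1/2}\BM_{1n}(s)-w\int_0^sz+o_p(1),
\end{equation}
so $y$ is asymptotically equicontinuous on compact sets. Substituting $\lambda=m+y/\eps$ in \eqref{eq:kkt} gives the identity
\[
z(s)-z(0)=f^{1/2}\BM_{2n}(s)-\int_{(0,s]}y(u)\,d\{\Fh(t_0+hu)/h\}.
\]
The integrator converges to $f\,du$, by Lemma~\ref{lem:local} and $\eps/h\to0$. Hence
\begin{equation}\label{eq:z}
z(s)-z(0)=f^{1/2}\BM_{2n}(s)-f\int_0^sy+o_p(1).
\end{equation}

Put $\varrho=(wf)^{1/2}$ and $p_\pm=w^{1/2}z\pm f^{1/2}y$. By \eqref{eq:y} and \eqref{eq:z}, the pair $(z,y)$ is asymptotically tight, and every subsequential limit satisfies
\[
dp_\pm=\mp\varrho\,p_\pm\,ds+\varrho\,d(\BM_2\pm\BM_1)
\]
with independent Brownian motions $\BM_1,\BM_2$. Solve for $p_+$ forwards from $-M$ and for $p_-$ backwards from $M$. The boundary terms $e^{-\varrho M}p_\pm(\mp M)$ tend to zero in probability as $M\to\infty$, by \eqref{eq:unif}. Thus
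\[
p_+(0)=\varrho\int_{-\infty}^0e^{\varrho s}\,d(\BM_2+\BM_1),\qquad
p_-(0)=-\varrho\int_0^\infty e^{-\varrho s}\,d(\BM_2-\BM_1).
\]
These are independent $N(0,\varrho)$ variables. The limit of $z(0)=\{p_+(0)+p_-(0)\}/(2w^{1/2})$ is therefore centred normal with variance $\varrho/(2w)=\frac12\sqrt{f/w}$.

\paragraph{Theorem \ref{thm:sys}(1).}
If $\Lambda(s)=0$, then \eqref{eq:sys} gives $\liminf_{u\downarrow0}\{\BM(s+u)-\BM(s)\}/u>-\infty$. For fixed $s$ this has probability zero, so $\{\Lambda=0\}$ is almost surely Lebesgue null. The measure $dH$ is carried by this set and the points of $\Pi$. Hence $H'=0$ almost everywhere, and each set $\{s:H(s)-s=x\}$ is Lebesgue null. Stationarity and Fubini's theorem give $P(Z_\nu=x)=0$.

For the tail bound, let $x>0$ with $x^2\ge28\nu$, and consider the conditions
\[
\BM(x)\le\frac{x^2}8,\qquad \BM(-s)\ge-\frac{x^2+s^2}8\ \ (s\ge0),\qquad
\Pi(-s,0]\le\frac{x^2(x+s)}{16}\ \ (s\ge0).
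\]
The first fails with probability at most $e^{-x^3/128}$. The second fails with probability at most $e^{-x^3/64}$, since $(x^2+s^2)/8\ge x^2/16+xs/8$. The third fails with probability at most $e^{-x^3/16}$, by the maximal inequality for the supermartingale $\exp\{\Pi(-s,0]-7\nu s/4\}$.

Suppose that all three hold and $H(0)\ge x$. From $\Lambda(x)\ge0$ and monotonicity,
\[
\Lambda(0)\ge x^2/2-\BM(x)\ge3x^2/8 .
\]
As long as $\Lambda\ge x^2/8$ on $[-s,0]$, we have $H(0)-H(-s)\le8\Pi(-s,0]/x^2\le(x+s)/2$. Then $H(-s)+s\ge s/2$, and
\[
\Lambda(-s)\ge\frac{3x^2}8-\frac{x^2+s^2}8+\frac{s^2}4=\frac{x^2}4+\frac{s^2}8 .
\]
By continuity this holds for all $s\ge0$. So $\Lambda(-s)\to\infty$, which has probability zero. Therefore $P(Z_\nu\ge x)\le3e^{-x^3/128}$, and symmetry completes the proof.

If $m/n^{1/3}$ does not tend to infinity, then $\nu_n$ has a finite limit along a subsequence. There the limit law is nondegenerate and not normal. The convergence of types theorem now gives the last assertion of Theorem~\ref{thm:main}.

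\paragraph{Theorem \ref{thm:sys}(2).}
Let $G$ be the greatest convex minorant of $\BM(s)+s^2/2$, let $H$ be its right derivative, and let $\Lambda(s)=\BM(s)+s^2/2-G(s)$. This pair solves \eqref{eq:sys} with $\Pi=0$. Adding an affine function to $\BM(s)+s^2/2$ does not change $\Lambda$, so $\Lambda$ is stationary and the solution is tight. The switch relation gives
\[
P\{H(0)\le x\}=P\big[\operatorname{argmin}_s\{\BM(s)+s^2/2-xs\}\ge0\big].
\]
By translation and symmetry, $H(0)$ is distributed as $\operatorname{argmin}_s\{\BM(s)+s^2/2\}$. Brownian scaling gives the factor $2^{2/3}$.

\paragraph{Theorem \ref{thm:sys}(3).}
Put $Z^*_\nu=(1+4\nu)^{1/4}Z_\nu$ and let $Z^*_\infty$ be standard normal. Note that $r_n^2/(4\nu_n)^{1/2}=\frac12\{f/(wnm)\}^{1/2}$. The two parts of Theorem~\ref{thm:main} thus combine to give
\begin{equation}\label{eq:all}
(1+4\nu_n)^{1/4}e(t_0)/r_n\to Z_\nu^*\quad\text{in distribution whenever }\nu_n\to\nu\in[0,\infty].
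\end{equation}
The proofs apply equally along subsequences of sample sizes.

Let finite numbers $\nu^{(j)}$ converge to $\nu\in[0,\infty]$, and fix a model satisfying A1--A4. Take $m_j=\lfloor\nu^{(j)}/r_{n_j}\rfloor$. By \eqref{eq:all} we can choose $n_j\uparrow\infty$ so that $m_j/n_j\le1/j$ and the left side of \eqref{eq:all} is within $1/j$ of $Z^*_{\nu^{(j)}}$ in the L\'evy metric. Since $m_jr_{n_j}\to\nu$, a second use of \eqref{eq:all} gives $Z^*_{\nu^{(j)}}\to Z^*_\nu$ in distribution. \qed

\subsection*{S4\quad Proofs of Theorems \ref{thm:se} and \ref{thm:ci}}

\paragraph{Theorem \ref{thm:se}.}
Here $m=nh^2$, $nh=(nm)^{1/2}$ and $\kappa\to\infty$. We must show that the infimum in \eqref{eq:V}, divided by $nh$, tends in probability to $2(w/f)^{1/2}$.

Fix $M$. Call an observation $i\le n$ \emph{local} if it has an endpoint $t_0+hs_i$ with $|s_i|\le M$, and call its other endpoint \emph{far}. In probability, we have the weak convergence
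\begin{equation}\label{eq:mu}
\frac1{nh}\sum_{\text{local}}\Fh(I_i)^{-2}\delta_{s_i}\to w\,ds\quad\text{on }[-M,M].
\end{equation}
With $F_0$ in place of $\Fh$, this is the law of large numbers. To replace $F_0$ by $\Fh$, note that the weights are bounded and that $e\to0$ uniformly on $[a+\delta,b-\delta]$. The expected number of local observations with far endpoint in $(a,a+\delta)\cup(b-\delta,b)$ is at most $CM\delta nh$, and $\delta$ is arbitrary.

By Lemma~\ref{lem:local} and the law of large numbers, uniformly for $|s|\le M$ and in probability,
\begin{equation}\label{eq:cnt}
\lambda(t_0+hs)/m\to1,\qquad N(t_0,t_0+hs]/(mfh)\to s .
\end{equation}
Also $1/\Fh\{T_j\}=\lambda(T_j)$ by \eqref{eq:kkt}.

\emph{Upper bound.} Let $\varphi$ be continuously differentiable with support in $(-M,M)$ and $\varphi(0)=1$. Define
\[
\xi(t)=\varphi\{N(t_0,t]/(mfh)\}.
\]
With probability tending to one this is a free direction, and $\xi(t_0)=1$. By \eqref{eq:mu} and \eqref{eq:cnt},
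\[
Q(\xi)/(nh)\to\int(w\varphi^2+\varphi'^2/f).
\]
The infimum over $\varphi$ and $M$ is $2(w/f)^{1/2}$, as is seen by approximating $\exp(-\varrho|s|)$.

\emph{Lower bound.} Use the blocks of Section S1. Call a block \emph{good} if $\lambda\ge m/2$ on it and $N_B\le2mF_0(B)$. By Lemma~\ref{lem:local}, the block containing any fixed $t\in(a,b)$ is good with probability tending to one. By dominated convergence, the number of other blocks is $o_p(1/h)$.

In a good block every atom of $\Fh$ is an exact time, by \eqref{eq:kkt}, and $\sum_{T_j\in B}\Fh\{T_j\}^2\le Ch/m=C/(nh)$. For a free $\xi$, the Cauchy--Schwarz inequality thus bounds its squared oscillation on $B$ by $C/(nh)$ times the terms of $Q(\xi)$ from exact times in $B$. With probability tending to one, every block has at least $cnh$ anchored endpoints. Then $\inf_B\xi^2$ is at most $C/(nh)$ times the terms of $Q(\xi)$ from these observations. Hence, for all free $\xi$,
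\[
\sum_{B\text{ good}}\sup_B\xi^2\le CQ(\xi)/(nh).
\]

By A3 and a binomial tail bound, with probability tending to one no block contains more than $CMnh^2$ far endpoints. This has two consequences. First, only $o_p(nh)$ local observations have their far endpoint in a block that is not good. We drop their terms from $Q$, and \eqref{eq:mu} remains true for the resulting measure $\mu_n$. Second, since $\xi(0)=\xi(\infty)=0$, the sum of $\xi^2$ over the remaining far endpoints is at most $CMhQ(\xi)$.

Put $\varphi_\xi(s)=\xi(t_0+hs)$. Fix $\delta\in(0,1)$ and a partition $-M=u_0<\dots<u_p=M$. Use $(x-x')^2\ge(1-\delta)x^2-x'^2/\delta$ for the local observations. For the exact times, use the Cauchy--Schwarz inequality and \eqref{eq:cnt}. Uniformly over free $\xi$, we obtain
\[
\{1+o_p(1)\}\frac{Q(\xi)}{nh}\ge(1-\delta)\int\varphi_\xi^2\,d\mu_n
+\sum_{j=1}^p\frac{\{\varphi_\xi(u_j)-\varphi_\xi(u_{j-1})\}^2}{f\,(u_j-u_{j-1})}.
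\]
By the upper bound, it suffices to consider $Q(\xi)\le Cnh$. For these $\xi$ the Cauchy--Schwarz inequality also gives $|\varphi_\xi(s)-\varphi_\xi(s')|^2\le C|s-s'|+o_p(1)$ on $[-M,M]$.

Let $\varphi$ be the piecewise linear interpolant of $\varphi_\xi$ on a partition that contains $0$ and has mesh $\delta$. If $\xi(t_0)=1$, then $\varphi(0)=1$, both functions are bounded, and they differ by at most $C\delta^{1/2}+o_p(1)$. Therefore
\[
\frac{Q(\xi)}{nh}\ge\int_{-M}^M(w\varphi^2+\varphi'^2/f)-C_M\delta^{1/2}-o_p(1),
\]
uniformly over these $\xi$. Subject to $\varphi(0)=1$, the integral has minimum $2(w/f)^{1/2}\tanh(\varrho M)$. Letting $\delta\to0$ and then $M\to\infty$ proves the lower bound. The studentized limit follows from Theorem~\ref{thm:main}(2). \qed

\paragraph{Theorem \ref{thm:ci}.}
By Lemma~\ref{lem:local}, $e(t_0\pm d_n)=O_p(\eps)=o_p(d_n)$, so $\widehat f\to f$ in probability. The argument for \eqref{eq:mu}, with $d_n$ in place of $h$, gives $\widehat w\to w$. Hence $\widehat r/r_n\to1$ in probability.

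It suffices to consider subsequences along which $\nu_n\to\nu\in[0,\infty]$. Then $\widehat\nu=m\widehat r\to\nu$ and $(1+4\widehat\nu)/(1+4\nu_n)\to1$ in probability. By \eqref{eq:all},
\[
(1+4\widehat\nu)^{1/4}|e(t_0)|/\widehat r\to|Z_\nu^*|\quad\text{in distribution.}
\]
Let $\Psi_\nu$ be the distribution function of $|Z_\nu^*|$. By Theorem~\ref{thm:sys} it is continuous, and by P\'olya's theorem $\sup|\Psi_{\widehat\nu}-\Psi_\nu|\to0$ in probability. Hence
\[
\Psi_\nu\{(1+4\widehat\nu)^{1/4}q_\alpha(\widehat\nu)\}\to1-\alpha\quad\text{in probability,}
\]
while $\Psi_\nu\{(1+4\widehat\nu)^{1/4}|e(t_0)|/\widehat r\}$ converges to the uniform distribution on $(0,1)$. The coverage therefore tends to $1-\alpha$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Gentleman, R. and Geyer, C. J. (1994). Maximum likelihood for interval censored data: consistency and computation. \emph{Biometrika} 81, 618--623.
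\item Geskus, R. B. and Groeneboom, P. (1996). Asymptotically optimal estimation of smooth functionals for interval censoring, part 1. \emph{Statistica Neerlandica} 50, 69--88.
\item Groeneboom, P. (1996). Lectures on inverse problems. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1648. Springer.
\item Groeneboom, P., Maathuis, M. H. and Wellner, J. A. (2008). Current status data with competing risks: limiting distribution of the MLE. \emph{Annals of Statistics} 36, 1064--1089.
\item Groeneboom, P. and Wellner, J. A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.
\item Groeneboom, P. and Wellner, J. A. (2001). Computing Chernoff's distribution. \emph{Journal of Computational and Graphical Statistics} 10, 388--400.
\item Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. \emph{Statistica Sinica} 9, 501--519.
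\item Kieffer, D. and Rohde, A. (2025). The weak-feature-impact phase transition of the NPMLE in monotone binary regression. arXiv:2504.09564.
\item Kim, J. S. (2003). Maximum likelihood estimation for the proportional hazards model with partly interval-censored data. \emph{Journal of the Royal Statistical Society B} 65, 489--502.
\item Li, J. and Ma, J. (2024). Mixture cure semiparametric additive hazard models under partly interval censoring -- a penalized likelihood approach. arXiv:2401.01234.
\item Ma, J., Couturier, D.-L., Heritier, S. and Marschner, I. C. (2021). Penalized likelihood estimation of the proportional hazards model for survival data with interval censoring. \emph{International Journal of Biostatistics}.
\item Peto, R. (1973). Experimental survival curves for interval-censored data. \emph{Applied Statistics} 22, 86--91.
\item Schick, A. and Yu, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. \emph{Scandinavian Journal of Statistics} 27, 45--55.
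\item Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. \emph{Annals of Statistics} 40, 45--72.
\item Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. \emph{Journal of the Royal Statistical Society B} 38, 290--295.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
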